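# Tight Lower Bounds for a Distributed Zeroth-order Algorithm with Orthogonal Directions and Nonincreasing Step Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines the worst-case rate of the projected zeroth-order algorithm of Wang, Fan, and Cheng for Lipschitz, smooth, weakly convex problems whose feasible set may be unbounded. The error is the smallest expected squared gradient norm of the Moreau envelope among the first $T$ iterates. We consider two or more agents that independently draw $l<m$ orthogonal directions in a fixed dimension $m\ge3$. For every admissible direction law and all deterministic nonincreasing step sizes $\alpha_k$, the worst-case error has exact order $\min\{1,(1+\sum_{k\le T}\alpha_k^2)/\sum_{k\le T}\alpha_k\}$. Hence the logarithm in the $\mathcal O(\ln T/\sqrt T)$ rate for $\alpha_k\propto1/\sqrt k$ cannot be removed, even for a single fixed instance. Furthermore, for nondecreasing $\psi$, some such step-size sequence achieves $\mathcal O(\psi(T)/\sqrt T)$ if and only if $\sum_T1/(T\psi(T)^2)<\infty$. The proof shows that the randomness of the directions is necessarily anisotropic, and uses this to drive the iterates uphill.**

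## I. Introduction

Networks of sensors, robots, or learning devices often have to minimize a sum of local costs that can be evaluated but not differentiated. For weakly convex costs, Wang, Fan, and Cheng [1] combine consensus with finite differences along $l$ random orthogonal directions in $\mathbb R^m$, an estimator studied in [2]. With $\alpha_k\propto1/\sqrt k$, they obtain the rate $\mathcal O(\ln T/\sqrt T)$. The logarithm comes from the ratio $B_T/A_T$, where

$$A_T=\sum_{k=1}^T\alpha_k,\qquad B_T=1+\sum_{k=1}^T\alpha_k^2. \tag{1}$$

The same ratio governs the first-order analyses in [3]–[5]. In [1], one may suspect that it is loose: function values are exact, and the only randomness comes from a direction law that the user chooses.

Existing lower bounds do not settle this question. For smooth nonconvex problems, [6], [7] prove $\Omega(1/\sqrt T)$ bounds on the squared gradient norm. The closest work is that of Drori and Shamir [6], where noise raises the objective by order $\alpha_k^2$ per step and thereby pays for a long slope. We use the same accounting. However, that construction places specially designed noise in a fresh coordinate at every step, which is impossible here.

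Other criteria have also been studied. For convex problems, the last iterate can lose a logarithm [8], [9], and a reciprocal-square summability condition like ours characterizes time-uniform high-probability rates [10]. The almost sure last-iterate lower bounds of [11] pair a noisy coordinate with regions of constant slope, as we also do. These results do not concern the best iterate in expectation.

Our contributions are as follows. They hold for $m\ge3$, $l<m$, at least two agents, independent directions, and deterministic nonincreasing step sizes. The hard instances are unconstrained.

1) We prove that the worst-case error of the algorithm in [1] has order $\min\{1,B_T/A_T\}$ for every admissible direction law and network. For the step sizes of [1], one fixed instance has error $\Omega(\ln T/\sqrt T)$ at infinitely many $T$.
2) We determine how much can be gained by changing the step sizes without knowing $T$. The factor $\ln T$ can be reduced to $(\ln T)^{1/2+\epsilon}$ for any $\epsilon>0$, but not to $(\ln T)^{1/2}$.

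The mechanism is a Brownian motor [12]. That anisotropic noise can do work is known in physics [13], and the corrector method we use is standard in homogenization [14].

TABLE I. RELATED UPPER AND LOWER BOUNDS

| Works | Objective | Randomness | Criterion | Result |
|---|---|---|---|---|
| [1] | weakly convex | directions | best-iterate stationarity | $\mathcal O(\ln T/\sqrt T)$ |
| [6], [7] | nonconvex, growing dimension | designed | stationarity | $\Omega(1/\sqrt T)$ |
| [8], [9] | convex | designed or none | last-iterate value | $\Omega(\ln T/\sqrt T)$ |
| This work | weakly convex, fixed $m\ge3$ | directions | best-iterate stationarity | $\Theta(\min\{1,B_T/A_T\})$ |

Sections II and III give the setting. Section IV constructs the hard instance and proves the theorems. Section V works out an example, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

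### A. Notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $(a)_+=\max\{a,0\}$. The symbols $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on all directions drawn before iteration $k$. Positive constants $C,c$ may change from line to line. They may depend on $m,l,N$, the direction law, and the parameters $c_W,\varsigma,L,\lambda,\tau,\Delta,t,\bar\alpha$ below. They never depend on the horizons or on the sequences $\alpha_k,h_k$.

### B. Graph theory

At time $k$, the $N$ agents communicate through a weight matrix $W(k)=[w_{ij}(k)]$.

*Assumption 1:* The matrices $W(k)$ are deterministic and doubly stochastic. There are $c_W>0$ and $\varsigma\in(0,1)$ such that $\|W(k)\cdots W(j+1)-\frac1N\mathbf 1\mathbf 1^\top\|\le c_W\varsigma^{k-j}$ for all $k>j$.

This is the property of jointly connected graphs used in [1, Lemma 1].

## III. Problem Formulation

The agents start from a common point $x_1\in\mathcal X$ and seek to solve

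$$\min_{x\in\mathcal X}\ f(x)=\frac1N\sum_{i=1}^Nf_i(x). \tag{2}$$

Fix arbitrary $L,\lambda,\tau,\Delta,\bar\alpha>0$ and $t\in(0,1/\tau)$. An *instance* is a choice of $\mathcal X$, $x_1$, and $f_1,\dots,f_N$ satisfying the next assumption.

*Assumption 2:* The set $\mathcal X\subseteq\mathbb R^m$ is closed and convex. Each $f_i:\mathbb R^m\to\mathbb R$ is $L$-Lipschitz and $\tau$-weakly convex, and has a $\lambda$-Lipschitz gradient. Moreover, $f(x_1)-\inf_{\mathcal X}f\le\Delta$.

Let $p_{i,k}^{(j)}$ be the $j$-th column of a random matrix $P_{i,k}\in\mathbb R^{m\times l}$. The algorithm of [1] is

$$\begin{cases}v_{i,k}=\sum_{j=1}^Nw_{ij}(k)x_{j,k},\\[2pt] g_{i,k}=\frac1{h_k}\sum_{j=1}^l\big[f_i(v_{i,k}+h_kp^{(j)}_{i,k})-f_i(v_{i,k})\big]p^{(j)}_{i,k},\\[2pt] x_{i,k+1}=\mathrm{Proj}_{\mathcal X}\{v_{i,k}-\alpha_kg_{i,k}\}.\end{cases} \tag{3}$$

*Assumption 3:* We have $m\ge3$, $1\le l<m$, and $N\ge2$. The $P_{i,k}$ are independent copies of a matrix $P$ with $P^\top P=\kappa I_l$ and $\mathbb E\{PP^\top\}=I_m$, where $\kappa=m/l$.

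*Assumption 4:* The parameters are deterministic, with $\bar\alpha\ge\alpha_1\ge\alpha_2\ge\cdots>0$, $\alpha_k\to0$, and $0<h_k\le\sqrt{\alpha_k}$.

*Remark 1:* The two identities for $P$ are those of [1]; independence is made explicit here. For a single horizon $T$, the condition $\alpha_k\to0$ is no restriction, since later steps can be changed. Thus constant steps tuned to $T$ are covered.

The Moreau envelope is $\vartheta_t(x)=\min_{y\in\mathcal X}\{f(y)+\frac1{2t}\|y-x\|^2\}$. If $\hat x$ is the minimizer, then $\nabla\vartheta_t(x)=(x-\hat x)/t$, see [4]. With $\bar x_k=\frac1N\sum_ix_{i,k}$, the error criterion of [1] is

$$\mathcal E_T=\min_{1\le k\le T}\mathbb E\|\nabla\vartheta_t(\bar x_k)\|^2. \tag{4}$$

When $\mathcal X=\mathbb R^m$, we have $\nabla\vartheta_t(x)=\nabla f(\hat x)$, and therefore

$$\|\nabla f(x)\|\le(1+\lambda t)\|\nabla\vartheta_t(x)\|. \tag{5}$$

Assumptions 1–4 are in force throughout.

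## IV. Main Results

### A. Hard Instance Design

Put $Q=PP^\top$, $Q_{i,k}=P_{i,k}P_{i,k}^\top$, and $\omega_k=\sum_{j<k}\varsigma^{k-j}\alpha_j$. The first lemma is a pathwise form of [1, Lemmas 5 and 6].

*Lemma 1:* Almost surely,

$$\|g_{i,k}\|\le C,\quad\|v_{i,k}-\bar x_k\|\le C\omega_k,\quad\|g_{i,k}-Q_{i,k}\nabla f_i(\bar x_k)\|\le C(h_k+\omega_k). \tag{6}$$

Moreover, $\omega_k\le C\alpha_1$, and for $j\le n$,

$$\sum_{k=j}^n\omega_k^2\le C\Big(\alpha_1^2+\sum_{k=j}^n\alpha_k^2\Big). \tag{7}$$

Next, no admissible direction law produces isotropic noise for all gradients.

*Lemma 2:* There are a unit vector $u$ and orthonormal vectors $u_1,u_2,u_3$ such that $\Sigma=\mathrm{Cov}(Qu)$ and $D_{ij}=u_i^\top\Sigma u_j$ satisfy

$$0<D_{22}<D_{11}<2D_{22},\qquad D_{33}>0. \tag{8}$$

We use the coordinates $(z,y,w)=(\langle u_1,x\rangle,\langle u_2,x\rangle,\langle u_3,x\rangle)$ and write $D=[D_{ij}]_{i,j\le2}$.

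The key ingredient is a potential $U$, which we call a *lift*. It rises with $z$ on average, yet the noise carries the iterate toward larger $z$. A test function $S$ certifies this motion.

*Lemma 3:* There are $\delta,\rho\in(0,1)$ and $K\ge1$, depending only on $D$, such that the following holds with $\sigma=\delta/60$. For all $s>0$, $b\ge0$, and $d\ge b+10s$, there are smooth functions $U(z,y)$ and $S(z,y)$ with these properties.

1) $U=0$ for $z\le b$, and $U$ is constant for $z\ge d$. Everywhere, $\|\nabla U\|\le Ks$, $\|\nabla^2U\|\le K$, and $U\ge\delta s(\min\{z,d\}-b)_+-Ks^2$.
2) $S=z$ for $z\le b$. For $z\ge d$, $S$ is an affine function $S(z)$ of slope at least one, with $z\le S(z)\le Kz$. For $b<z<d$, we have $b<S<S(d)$. Everywhere, $\|\nabla^jS\|\le Ks^{1-j}$ for $j=1,2,3$.
3) For $\rho^2s^2\le\alpha\le s^2$,

$$\alpha\,\mathrm{tr}(D\nabla^2S)-\langle\nabla U,\nabla S\rangle+\sigma s\,\partial_zS\ge\sigma s/2. \tag{9}$$

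The hard instance has three parts. While the steps are large, noise keeps the $w$-derivative large. Meanwhile, a chain of lifts raises the objective by order $B_T$. Once the steps are small, this height is spent on a long downward slope, which we call a *slide*.

Fix a finite or infinite set $\mathcal T\subset\mathbb N_+$ of horizons such that

$$B_{T'}\ge2B_T\quad\text{whenever }T<T'\text{ belong to }\mathcal T. \tag{10}$$

**Normalization.** We choose four constants in the following order:

- a small $\beta\le1$, after which we put $H_0=\beta^2\Delta/2$;
- a small $s_0\le\min\{\beta,H_0\}$;
- a small $\gamma\le1$;
- a large $A_*\ge1$.

None depends on $\alpha_k$, $h_k$, or $\mathcal T$. In this subsection and in the proofs of Lemmas 4–6, $C$ and $c$ are independent of these four constants.

Take $\mathcal X=\mathbb R^m$. If (3) is run on $\tilde f_i(x)=\beta^{-2}f_i(\beta\sqrt\gamma\,x)$, then the points $\beta\sqrt\gamma\,x_{i,k}$ follow (3) for $f_i$, with steps $\gamma\alpha_k$ and radii $\beta\sqrt\gamma\,h_k$. We construct $f_i$. In the construction and in Lemmas 4–6, we write $\alpha_k,h_k,A_T,B_T$ for $\gamma\alpha_k,\beta\sqrt\gamma h_k,\gamma A_T,\gamma^2B_T$. This preserves (10), and for small $\gamma$,

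$$\sqrt{\alpha_1}\le\rho s_0,\quad h_k\le\beta\sqrt{\alpha_k},\quad B_T=\gamma^2+\sum_{k\le T}\alpha_k^2,\quad\gamma^2\le H_0. \tag{11}$$

**Stages.** For $j\ge1$, define

$$I_j=\{k:\rho^{j+1}s_0<\sqrt{\alpha_k}\le\rho^js_0\},\qquad\Lambda_j=\frac{\sigma}{40K}\rho^js_0\sum_{k\in I_j}\alpha_k.$$

The stages $I_j$ are consecutive finite intervals, possibly empty. Put $d_0=H_0/s_0\ge1$ and $k_0'=1$. Scan $j=1,2,\dots$, and select as the $p$-th stage the next one with $\Lambda_j\ge20d_{p-1}$. For this stage, write

$$s_p=\rho^js_0,\qquad d_p=\Lambda_j,\qquad I_j=[k_p,k_p').$$

If no stage is selected after the $p$-th, put $k_{p+1}=\infty$. Let $H_p=\sum_{q=0}^ps_qd_q$.

We have $\sum_{k\in I_j}\alpha_k^2\le(40K/\sigma)\rho^js_0\Lambda_j$. Also, $\Lambda_j\le20d_q$ from the $q$-th selected stage until just before the next one, and $\Lambda_j\le20d_0$ before the first. Summing geometric series gives

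$$\gamma^2+\sum_{k<k_{p+1}}\alpha_k^2\le K_1H_p\le2K_1s_0d_p,\qquad K_1=1+\frac{800K}{\sigma(1-\rho)}. \tag{12}$$

**Slides.** Let $\mathcal T_*=\{T\in\mathcal T:A_T\ge A_*\}$ and $\eta=(48K_1)^{-1/2}$. In the construction and in the proofs of Lemmas 4–6, horizons range over $\mathcal T_*$. Put

$$\epsilon_T=\eta\sqrt{B_T/A_T},\qquad r_T=\epsilon_TA_T=\eta\sqrt{A_TB_T}.$$

For large $A_*$, we have $B_T/A_T\le2s_0^2$, $\epsilon_T\le s_0$, and $r_T\ge25$. Since $B_T\ge\alpha_{T+1}A_T$, the ratio $B_T/A_T$ is nonincreasing, and so is $\epsilon_T$.

Let $p(T)$ be the largest $p\ge0$ with $s_p\ge\epsilon_T$, and let $R_T=5d_{p(T)}+r_T$. Every $k\ge k_{p(T)+1}$ has $\alpha_k<\epsilon_T^2$. Hence (12) gives $B_T\le K_1H_{p(T)}+\eta^2B_T$, so $B_T\le2K_1H_{p(T)}$. By (10), only finitely many $T$ have $p(T)\le p$, and

$$\sum_{T:\,p(T)\le p}\epsilon_Tr_T=\eta^2\sum_{T:\,p(T)\le p}B_T\le\frac{H_p}{12}. \tag{13}$$

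**Objective functions.** With $\pi(z)=\min\{1,(1-z)_+\}$, define

$$\mu(z)=\sigma\max\Big\{\sup_{p\ge0}s_p\pi(z-5d_p),\ \sup_T\epsilon_T\pi(z-R_T)\Big\},$$

$$b_p=1+\max\big(\{5d_{p-1}\}\cup\{R_T:p(T)<p\}\big),\qquad p\ge1.$$

The function $\mu$ is nonincreasing. It satisfies $\mu\ge\sigma s_p$ on $(-\infty,5d_p]$, with equality on $[b_p,5d_p]$.

Call $p\ge1$ *active* if $b_p\le d_p/2$. For active $p$, let $U_p,S_p$ be given by Lemma 3 with $(s,b,d)=(s_p,b_p,d_p)$. For inactive $p$, let $U_p=0$ and $S_p=z$. Define

$$f(x)=F(z,y)+\varphi(w),\quad F=-\int_0^z\mu+\sum_{p\ge1}U_p,\quad\varphi(w)=s_0\big(\sqrt{1+w^2}-1\big). \tag{14}$$

Set $f_1=f+N\langle u,\cdot\rangle$, $f_2=f-N\langle u,\cdot\rangle$, and $f_i=f$ for $i>2$. The initial point is $x_1=4d_0u_1+u_3$.

*Lemma 4:* The gradient of $f$ is $C$-Lipschitz, $\|\nabla f\|\le Cs_0$, and $f(x_1)-\inf f\le2H_0$.

Averaging (3) and using Lemmas 1 and 4, we obtain

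$$\bar x_{k+1}=\bar x_k-\alpha_k\big(\nabla f(\bar x_k)+\xi_k+e_k\big), \tag{15}$$

where $\xi_k=(Q_{1,k}-Q_{2,k})u+(\frac1N\sum_iQ_{i,k}-I)\nabla f(\bar x_k)$ and

$$\mathbb E_k\xi_k=0,\quad\|\xi_k\|\le C,\quad\|\mathbb E_k\xi_k\xi_k^\top-2\Sigma\|\le Cs_0,\quad\|e_k\|\le C(\beta\sqrt{\alpha_k}+\omega_k). \tag{16}$$

Let $(z_k,y_k,w_k)$ be the coordinates of $\bar x_k$.

*Lemma 5:* There is $c'>0$, independent of the sequences $\alpha_k,h_k$ and of $\mathcal T$, such that $\mathbb E\varphi'(w_k)^2\ge c'\alpha_k$ for all $k$. If $A_{k-1}\le A_*$, then $\mathbb E\varphi'(w_k)^2\ge c'$.

*Lemma 6:* Let $T\in\mathcal T_*$ and $p=p(T)$. With probability at least $1/2$, we have $2d_p\le z_k\le R_T$ for all $k_p'\le k\le T$.

### B. Convergence Analysis

We first record the upper bound. It is essentially that of [1], and the argument follows [4]. We include it because [1, Theorem 2] is stated for square-summable steps.

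*Theorem 1:* For every instance and every $T$, $\mathcal E_T\le C\min\{1,B_T/A_T\}$.

*Proof.* Let $\hat x_k$ be the proximal point of $\bar x_k\in\mathcal X$, and put $\zeta_k=\bar x_k-\hat x_k$. Optimality gives $\langle\nabla f(\hat x_k),\zeta_k\rangle\ge\|\zeta_k\|^2/t$. Thus $\|\nabla\vartheta_t(\bar x_k)\|\le L$. By weak convexity, it also gives

$$\langle\nabla f(\bar x_k),\zeta_k\rangle\ge(1/t-\tau)\|\zeta_k\|^2.$$

Projection is nonexpansive and the $v_{i,k}$ average to $\bar x_k$. Hence

$$\|\bar x_{k+1}-\hat x_k\|^2\le\|\zeta_k\|^2-\frac{2\alpha_k}N\sum_i\langle g_{i,k},\zeta_k\rangle+\frac1N\sum_i\|v_{i,k}-\bar x_k-\alpha_kg_{i,k}\|^2.$$

Use $\hat x_k$ as a candidate in the definition of $\vartheta_t(\bar x_{k+1})$. By (6), Young's inequality, and $h_k^2\le\alpha_k$,

$$\mathbb E\vartheta_t(\bar x_{k+1})\le\mathbb E\vartheta_t(\bar x_k)-c\alpha_k\mathbb E\|\nabla\vartheta_t(\bar x_k)\|^2+C(\alpha_k^2+\omega_k^2). \tag{17}$$

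Sum over $k\le T$, and use (7) and $\vartheta_t(x_1)-\inf\vartheta_t\le\Delta$. □

Our main result is the matching lower bound.

*Theorem 2:* For every set $\mathcal T$ satisfying (10), there is one instance, with $\mathcal X=\mathbb R^m$, such that

$$\mathcal E_T\ge c\min\{1,B_T/A_T\}\qquad\text{for all }T\in\mathcal T.$$

In particular, taking $\mathcal T=\{T\}$, the supremum of $\mathcal E_T$ over instances has exact order $\min\{1,B_T/A_T\}$ for every $T$.

*Proof.* We first work with the normalized function (14). Fix $T\in\mathcal T$ and $k\le T$. If $A_T<A_*$, Lemma 5 gives $\mathbb E\|\nabla f(\bar x_k)\|^2\ge c'$. Otherwise, put $p=p(T)$ and distinguish two cases.

If $k<k_p'$, then $p\ge1$ and $\alpha_k>\rho^2s_p^2\ge\rho^2\epsilon_T^2$. Lemma 5 gives $\mathbb E\|\nabla f(\bar x_k)\|^2\ge c'\rho^2\epsilon_T^2$.

If $k\ge k_p'$, then $z_k\in[2d_p,R_T]$ with probability at least $1/2$, by Lemma 6. Lifts of index at most $p$ end by $d_p$, and later lifts begin after $R_T$. On this interval, therefore, $|\partial_zf|=\mu\ge\sigma\epsilon_T$. Thus $\mathbb E\|\nabla f(\bar x_k)\|^2\ge\sigma^2\epsilon_T^2/2$.

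Now undo the normalization. By Lemma 4, each $\tilde f_i$ is $(C\sqrt\gamma/\beta)$-Lipschitz and has a $C\gamma$-Lipschitz gradient, so it is also $C\gamma$-weakly convex. The initial gap is at most $2H_0/\beta^2=\Delta$. Hence Assumption 2 holds for small $\gamma$. Rescaling changes squared gradient norms and $B_T/A_T$ only by fixed factors, and (5) completes the proof. □

For $\alpha_k=\bar\alpha/\sqrt k$, we have $B_T\to\infty$, so $\mathcal T$ can be infinite. This gives the following corollary.

*Corollary 1:* Let $\alpha_k=\bar\alpha/\sqrt k$. The worst-case error is $\Theta(\ln T/\sqrt T)$, and one fixed instance satisfies $\limsup_T\sqrt T\,\mathcal E_T/\ln T>0$.

The next corollary identifies the rates that a single step-size sequence can deliver.

*Corollary 2:* Let $\psi:\mathbb N_+\to(0,\infty)$ be nondecreasing.

1) If $\sum_T1/(T\psi(T)^2)<\infty$, then $\alpha_k=\bar\alpha\psi(1)/(\sqrt k\,\psi(k))$ gives $\mathcal E_T=\mathcal O(\psi(T)/\sqrt T)$, uniformly over instances.
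2) Otherwise, for all parameters satisfying Assumption 4, some fixed instance has $\limsup_T\sqrt T\,\mathcal E_T/\psi(T)=\infty$.

*Proof.* In 1), $B_T$ is bounded and $A_T\ge T\alpha_T$, so Theorem 1 applies.

For 2), Hardy's inequality $\sum_T(\frac1T\sum_{k\le T}a_k)^2\le4\sum_ka_k^2$ gives, with $B_0=1$,

$$\sum_T\Big(\frac{A_T}{TB_T}\Big)^2\le\sum_T\Big(\frac1T\sum_{k\le T}\frac{\alpha_k}{B_k}\Big)^2\le4\sum_k\frac{\alpha_k^2}{B_k^2}\le4\sum_k\Big(\frac1{B_{k-1}}-\frac1{B_k}\Big)\le4.$$

Thus $\nu_T=\min\{1,B_T/A_T\}$ satisfies $\sum_T(T\nu_T)^{-2}<\infty$. Consequently, there are $T_1<T_2<\cdots$ with $\sqrt{T_j}\,\nu_{T_j}/\psi(T_j)\ge8^j$. If $B_T\to\infty$, apply Theorem 2 to a subsequence satisfying (10).

If $B_T$ is bounded, no lifts are needed. Take $\mathcal X=\mathbb R^m$, $x_1=0$, and all $f_i=-\int_0^z\mu_0$, where $\mu_0$ is the following staircase. It equals $a_j=a\,2^{-j}\sqrt{\nu_{T_j}}$ on successive intervals of length $\kappa a_jA_{T_j}+C_0$, starting at zero. These are joined linearly over unit intervals, and $\mu_0=a_1$ for $z\le0$.

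By (6), the steps and the distances from $\bar x_k$ to the query points are at most $C$. Take $C_0$ larger than six times this bound, and then $a>0$ small. Since $\sum_j(a_j^2A_{T_j}+a_j)\to0$ as $a\to0$, Assumption 2 holds.

When all queries lie in the $j$-th interval, $z_{k+1}-z_k\le\kappa a_j\alpha_k$. Hence that interval is not crossed by time $T_j$. As $\mu_0$ is nonincreasing, (5) gives $\mathcal E_{T_j}\ge a_j^2/(1+\lambda t)^2$, which proves 2). □

*Remark 2:* Two changes of setting remove the logarithm for $\alpha_k=\bar\alpha/\sqrt k$. First, if $\mathcal X$ is bounded, the familiar device of summing (17) over $T/2\le k\le T$ gives $\mathcal O(1/\sqrt T)$, with a constant depending on the diameter.

Second, suppose that $\mathcal X=\mathbb R^m$, $h_k=\mathcal O(\alpha_k)$, and $Q_{1,k}=\cdots=Q_{N,k}$. This covers $l=m$, $N=1$, and shared directions. The average estimator is then $Q_{1,k}\nabla f(\bar x_k)+\mathcal O(\alpha_k)$. For large $k$, the descent lemma gives

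$$\mathbb E_kf(\bar x_{k+1})\le f(\bar x_k)-\tfrac14\alpha_k\|\nabla f(\bar x_k)\|^2+\mathcal O(\alpha_k^3),$$

so the rate is again $\mathcal O(1/\sqrt T)$. In contrast, Corollary 1 applies even to $l=m-1$ and arbitrarily small $h_k$.

*Remark 3:* The proof of Theorem 2 uses the algorithm only through (15)–(16). It therefore also applies to ordinary stochastic gradient descent in $\mathbb R^3$ with additive i.i.d. noise. The noise can be a suitable fixed multiple of any bounded centered vector whose covariance is not a multiple of the identity.

## V. Illustrative Example

Take $m=3$, $l=1$, and $P$ uniform on the sphere of radius $\sqrt3$. With $u_1=u$, we get $\Sigma=\mathrm{diag}(4/5,3/5,3/5)$. Thus (8) holds although the direction law is rotation invariant.

Let $\alpha_k=\bar\alpha/\sqrt k$ and $\mathcal T=\{T\}$. Up to constants, the lift built for iteration $k$ has period $k^{-1/4}$, length $k^{1/4}$, and height one. With constant probability, the network average passes order $\ln T$ lifts within order $T/\ln^2T$ iterations. Until then, the $w$-coordinate keeps the error at least of order $\ln T/\sqrt T$. The slide has slope of order $T^{-1/4}\sqrt{\ln T}$ and length of order $T^{1/4}\sqrt{\ln T}$, and it maintains that error through iteration $T$.

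## VI. Conclusions

Under Assumptions 1–4, the bound $\min\{1,B_T/A_T\}$ is exact for algorithm (3), up to constants. The logarithm in the rate of [1] is therefore necessary for its step sizes, and Corollary 2 determines how far other nonincreasing step sizes can reduce it. The lower bounds concern this algorithm and criterion (4). We have not treated nonmonotone or adaptive steps, the case $m=2$, or the sharp dependence of the constants on $m$, $l$, and $N$.

## Appendix

### A. Proof of Lemma 1

The columns of $P_{i,k}$ have norm $\sqrt\kappa$. Lipschitz continuity therefore bounds $g_{i,k}$, and smoothness gives $\|g_{i,k}-Q_{i,k}\nabla f_i(v_{i,k})\|\le Ch_k$.

Since $v_{i,k}\in\mathcal X$, we have $\|x_{i,k+1}-v_{i,k}\|\le C\alpha_k$. Expand the stacked vector of the $v_{i,k}$ in terms of these increments. The increment at time $j<k$ is multiplied by $W(k)\cdots W(j+1)$. Assumption 1 and the common initial point give $\|v_{i,k}-\bar x_k\|\le C\omega_k$, and (6) follows by smoothness.

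Clearly $\omega_j\le C\alpha_1$. Finally, $\omega_k=\varsigma^{k-j}\omega_j+\sum_{j\le i<k}\varsigma^{k-i}\alpha_i$, so Young's convolution inequality gives (7). □

### B. Proof of Lemma 2

We have $Q^2=\kappa Q$ and $\mathrm{tr}\,Q=m$. Hence $\mathrm{tr}\,\mathrm{Cov}(Qu)=\kappa-1>0$ for every unit vector $u$. The average of $u^\top\mathrm{Cov}(Qu)u=\mathbb E(u^\top Qu)^2-1$ over the unit sphere is

$$\frac{(\mathrm{tr}\,Q)^2+2\,\mathrm{tr}\,Q^2}{m(m+2)}-1=\frac{2(\kappa-1)}{m+2}.$$

For $m\ge3$, this differs from $(\kappa-1)/m$. Thus some $\Sigma=\mathrm{Cov}(Qu)$ is not a multiple of $I$.

Choose an orthonormal basis in which every diagonal entry of $\Sigma$ equals $(\kappa-1)/m$. To do so, pick a unit vector attaining this mean value and recurse on its orthogonal complement. Some off-diagonal entry, say $\Sigma_{12}$, is nonzero. Rotating the first two vectors by $\theta$ changes their diagonal entries by $\pm\Sigma_{12}\sin2\theta$. A small $\theta$ of the appropriate sign gives (8). □

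### C. Proof of Lemma 3

**A periodic potential with positive drift.** In variables $(Z,Y)$, let $\mathcal A=\mathrm{tr}(D\nabla^2)$. It multiplies the Fourier mode of frequency $(n_1,n_2)$ by $-q(n_1,n_2)$, where $q$ is the quadratic form of $D$. Since $D$ is positive semidefinite,

$$q(n_1,n_2)\ge\big(\sqrt{D_{11}}|n_1|-\sqrt{D_{22}}|n_2|\big)^2.$$

No fraction with numerator at most $3$ lies in $(1,\sqrt2)$. By (8), $\mathcal A$ is therefore invertible on mean-zero trigonometric polynomials of degree at most $3$ in $Y$.

Put $\theta_1=Z+Y$, $\theta_2=Z-Y$, $q_1=q(1,1)$, $q_2=q(1,-1)$, and $q_3=q(2,0)$. Define

$$V=\cos\theta_1+\cos\theta_2+\sin(\theta_1+\theta_2),\qquad\chi_1=\frac{\sin\theta_1}{q_1}+\frac{\sin\theta_2}{q_2}-\frac{2\cos(\theta_1+\theta_2)}{q_3}.$$

Then $\mathcal A\chi_1=\partial_ZV$. The gradients of $\theta_1,\theta_2$ are orthogonal and have squared norm $2$. The product-to-sum formulas give

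$$\langle\nabla V,\nabla\chi_1\rangle=\Big(\frac1{q_2}-\frac2{q_3}\Big)\cos\theta_1+\Big(\frac1{q_1}-\frac2{q_3}\Big)\cos\theta_2+\cdots,$$

where the omitted terms have phases $2\theta_1$, $2\theta_2$, $2\theta_1+\theta_2$, $\theta_1+2\theta_2$, and $2\theta_1+2\theta_2$. This expression has mean zero, so we may set $\chi_2=\mathcal A^{-1}\langle\nabla V,\nabla\chi_1\rangle$.

Only the two displayed modes contribute to the mean of $\langle\nabla V,\nabla\chi_2\rangle$. That mean is $-v$, where

$$v=\frac1{q_1}\Big(\frac1{q_2}-\frac2{q_3}\Big)+\frac1{q_2}\Big(\frac1{q_1}-\frac2{q_3}\Big)=\frac{4(D_{11}-D_{22})}{q_1q_2q_3}>0.$$

Set $\chi_3=\mathcal A^{-1}(\langle\nabla V,\nabla\chi_2\rangle+v)$ and $\chi=a\chi_1+a^2\chi_2+a^3\chi_3$. The terms of order $a$ and $a^2$ cancel in

$$\mathcal A(Z+\chi)-a\langle\nabla V,\nabla(Z+\chi)\rangle=a^3v-a^4\langle\nabla V,\nabla\chi_3\rangle. \tag{18}$$

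For small $a>0$, the right side is at least $3\delta$, where $\delta=a^3v/6<1$. We also require $|\chi|\le1/2$ and $\|\nabla\chi\|\le1$.

**Truncation.** Let $n=(d-b)/s\ge10$. Choose a smooth $\zeta(Z)\in[0,1]$ that vanishes outside $[2,n-2]$ and equals one on $[3,n-3]$, with derivative bounds independent of $n$. Put

$$U_*=a\zeta V+\delta\int_0^Z\zeta,\qquad\Phi=Z+\zeta\chi,\qquad\mathcal L=\mathcal A-\langle\nabla U_*,\nabla\rangle+\sigma\partial_Z.$$

Fix $a$ small enough that also $\nabla\Phi^\top D\nabla\Phi\ge D_{11}/2$ everywhere.

For $Z\notin[2,n-2]$, we have $\mathcal L\Phi=\sigma$. For $Z\in[3,n-3]$, (18) gives $\mathcal L\Phi\ge3\delta-2\delta\ge\sigma$. On the two remaining strips, $\mathcal L\Phi\ge-C_1$ with $C_1$ independent of $n$, and $\Phi$ lies in $[\frac32,\frac72]\cup[n-\frac72,n-\frac32]$.

Choose a smooth $\nu\ge0$, supported in $[1,4]\cup[n-4,n-1]$, that equals $2(C_1+\sigma)/D_{11}$ on those two intervals. Its bounds and derivative bounds can be taken independent of $n$. Define $G(0)=0$ and $G'(r)=\exp\int_0^r\nu$. Then $G'\ge1$, the first three derivatives of $G$ are bounded independently of $n$, and

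$$\mathcal LG(\Phi)=G'(\Phi)\big[\mathcal L\Phi+\nu(\Phi)\nabla\Phi^\top D\nabla\Phi\big]\ge\sigma.$$

Since $\mathcal AG(\Phi)$ is uniformly bounded, there is $\rho<1$ such that multiplying $\mathcal A$ by any factor in $[\rho^2,1]$ leaves the lower bound $\sigma/2$.

Finally, put $(Z,Y)=((z-b)/s,y/s)$, $U=s^2U_*$, and $S=b+sG(\Phi)$. The preceding bound becomes (9). Properties 1) and 2) follow from these formulas for a large enough $K$. □

### D. Proof of Lemma 4

The function $\mu$ is bounded by $\sigma s_0$ and is $\sigma s_0$-Lipschitz. The active intervals $[b_p,d_p]$ are disjoint. Lemma 3 thus gives the derivative bounds. Since $f(x_1)\le s_0\le H_0$ and $\varphi\ge0$, it remains to prove $F\ge-H_0$.

For $z\le5d_0$, we have $F=-\sigma s_0z\ge-H_0$. Now let $5d_{p-1}<z\le5d_p$. The term of horizon $T$ can increase $\mu$ only on $[5d_{p(T)},R_T+1]$. Hence (13) gives

$$\int_0^z\mu\le\sigma\Big(s_pz+6H_{p-1}+2\sum_{p(T)<p}\epsilon_Tr_T\Big)\le\sigma(s_pz+7H_{p-1}). \tag{19}$$

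If $q$ is inactive, then $1+5d_{q-1}\le0.3d_q$ forces $d_q<5r_T$ for some $T$ with $p(T)<q$. For this $T$, we also have $s_q<\epsilon_T$. The numbers $d_q<5r_T$ sum to at most $6r_T$. Therefore (13) yields

$$\sum_{q\le p,\ q\text{ inactive}}s_qd_q\le H_{p-1}/2. \tag{20}$$

Each active $q<p$ has $U_q\ge\delta s_qd_q/2-Ks_q^2$ at the point considered. Since $\delta=60\sigma$,

$$\sum_{1\le q<p}U_q\ge15\sigma H_{p-1}-H_0/2-K\sum_{q<p}s_q^2. \tag{21}$$

If $p$ is inactive, (20) gives $s_pz\le3H_{p-1}$. If $p$ is active, (13) gives $s_pb_p\le7H_{p-1}$. Since $d_p-b_p\ge d_p/2$, it follows that

$$\sigma s_pz\le7\sigma H_{p-1}+10\sigma s_p(\min\{z,d_p\}-b_p)_+\le7\sigma H_{p-1}+U_p+Ks_p^2.$$

In both cases, (19) and (21) give $F\ge-H_0/2-Ks_0^2/(1-\rho^2)\ge-H_0$ for small $s_0$. If $p-1$ is the last index, the same bounds hold for all $z>5d_{p-1}$, with $s_p=0$ and $U_p=0$. □

### E. Proof of Lemma 5

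Consider a window $[j,k)$ with $\sum_{j\le i<k}\alpha_i\le2$. Put

$$\Gamma^2=\sum_{j\le i<k}\alpha_i^2\le2s_0^2,\qquad M_n=\sum_{j\le i<n}\alpha_i\langle\xi_i,u_3\rangle,\qquad M^*=\max_{j\le n\le k}|M_n|.$$

Cauchy–Schwarz, (7), and $s_0\le\beta$ give $\sum_{j\le i<k}\alpha_i\|e_i\|\le C\beta\Gamma$. Since $|\varphi'(w)|\le s_0|w|$,

$$|w_n-w_j+M_n|\le2s_0\max_{j\le i\le k}|w_i|+C\beta\Gamma,\qquad j\le n\le k.$$

For $s_0\le1/4$, this implies $\max_i|w_i|\le2(|w_j|+M^*+C\beta\Gamma)$.

Let $\|\cdot\|_r$ denote the $L^r$ norm under $\mathbb P_j$. By (16), $\|w_j-M_k\|_2^2\ge w_j^2+D_{33}\Gamma^2$. The Burkholder–Davis–Gundy inequality gives $\|M^*\|_4\le C\Gamma$. For small $\beta$, we conclude that

$$c(|w_j|+\Gamma)\le\|w_k\|_2\le\|w_k\|_4\le C(|w_j|+\Gamma).$$

The Paley–Zygmund inequality now gives

$$\mathbb P_j\{|w_k|\ge c(|w_j|+\Gamma)\}\ge c. \tag{22}$$

Recall that $\varphi'(w)^2=s_0^2w^2/(1+w^2)$. If $A_{k-1}\le A_*$, split $[1,k)$ into at most $A_*+1$ windows and iterate (22) from $w_1=1$. This proves the second claim, and the first for these $k$, because $\alpha_k\le1$. Otherwise, choose a window whose step sum lies in $[1,2]$. Then $\Gamma^2\ge\alpha_k$, and (22) proves the first claim. □

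### F. Proof of Lemma 6

**A drift estimate.** Let $j\le n\le\infty$, $s\le s_0$, $d,d'\ge1$, and $a'\ge a+d'$. Suppose that $\alpha_j\le s^2$ and $\sum_{j\le k<n}\alpha_k^2\le Cs_0d'$. Let $X_k$ be adapted, with $|X_{k+1}-X_k|\le C\alpha_k$ and

$$\mathbb E_k(X_{k+1}-X_k)\ge\alpha_k(\sigma s/4-C\omega_k)\quad\text{when }a\le X_k\le a', \tag{23}$$

for $j\le k<n$. We claim that, outside an event of probability at most $Cs_0(1/d+1/d')$, the condition $X_j\ge a+d$ implies

$$X_k\ge\min\Big\{X_j-d+\frac{\sigma s}8\sum_{j\le i<k}\alpha_i,\ a'-d'\Big\}\quad\text{for all finite }k\in[j,n]. \tag{24}$$

Let $M$ be the martingale part of $X$, with $M_j=0$, and put $\varepsilon_i=M_{i+1}-M_i-C\alpha_i\omega_i$. By (7),

$$\sum_{j\le i<k}\alpha_i\omega_i\le C\Big(s_0^4+\sum_{j\le i<k}\alpha_i^2\Big). \tag{25}$$

By Hoeffding's lemma, $\exp(-\theta M_k-C\theta^2\sum_{j\le i<k}\alpha_i^2)$ is a supermartingale. Take $\theta=c/s$ with $c$ small, and use $\alpha_i\le s^2$. The maximal inequality gives $M_k\ge-d/2-\frac{\sigma s}{16}\sum_{j\le i<k}\alpha_i$ for all $k$, except with probability $e^{-\theta d/2}\le Cs_0/d$. Doob's inequality gives $\sup_k|M_k|\le d'/8$, except with probability $Cs_0/d'$.

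Outside these two events, (25) shows that, for small $s_0$ and all $j\le j'\le k$,

$$\sum_{j\le i<k}\varepsilon_i\ge-d-\frac{\sigma s}8\sum_{j\le i<k}\alpha_i,\qquad\sum_{j'\le i<k}\varepsilon_i\ge-d'/2.$$

We prove (24) by induction on $k$. The induction hypothesis keeps all earlier values at least $a$. If none exceeds $a'$, sum the increments from $j$, using (23) and the first bound. Otherwise, let $i<k$ be the last index with $X_i>a'$. Then $X_{i+1}\ge a'-1/2$. Summing from $i+1$ and using the second bound gives $X_k\ge a'-d'$.

**Between selected stages.** On $d_p\le z\le5d_p$, we have $-\partial_zf=\mu\ge\sigma s_p$. For small $\beta$, (15)–(16) give (23) for $X_k=z_k$ on $[k_p',k_{p+1})$, with $s=s_p$ and $[a,a']=[d_p,5d_p]$. By (12), the estimate applies with $d=d'=d_p$. Except with probability $Cs_0/d_p$,

$$z_{k_p'}\ge4d_p\ \Longrightarrow\ z_k\ge3d_p\quad\text{for }k_p'\le k\le k_{p+1}. \tag{26}$$

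**During a selected stage.** Let $p\ge1$, $k\in[k_p,k_p')$, and $d_{p-1}\le z_k\le5d_p$. In this region, no lift other than $U_p$ varies. Moreover, $\mu\ge\sigma s_p$, and $\partial_zS_p\ge1$ wherever that inequality is strict. Hence (9) gives

$$\alpha_k\mathrm{tr}(D\nabla^2S_p)-\langle\nabla F,\nabla S_p\rangle\ge\sigma s_p/2.$$

This also holds for inactive $p$, where $S_p=z$.

Put $X_k=S_p(z_k,y_k)$. By (16), the conditional second-moment matrix of $\nabla f(\bar x_k)+\xi_k+e_k$ is within $Cs_0$ of $2\Sigma$. Taylor's formula and Lemma 3 give

$$\mathbb E_k(X_{k+1}-X_k)\ge\frac{\sigma s_p\alpha_k}2-C\Big(\alpha_k(\beta s_p+\omega_k)+\frac{s_0\alpha_k^2}{s_p}+\frac{\alpha_k^3}{s_p^2}\Big).$$

Since $\alpha_k\le s_p^2$, this implies (23) with $s=s_p$, $a=d_{p-1}$, and $a'=S_p(5d_p)$, for small $\beta$ and $s_0$. Apply (24) with $d=d_{p-1}$ and $d'=d_p$. By the definition of $d_p$ and Lemma 3,

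$$\frac{\sigma s_p}8\sum_{k_p\le k<k_p'}\alpha_k=5Kd_p\ge a',\qquad a'-d_p\ge S_p(4d_p).$$

Property 2) of Lemma 3 converts bounds on $X_k$ into bounds on $z_k$. Except with probability $Cs_0/d_{p-1}$,

$$z_{k_p}\ge3d_{p-1}\ \Longrightarrow\ z_k\ge2d_{p-1}\text{ for }k_p\le k\le k_p',\ \text{ and }z_{k_p'}\ge4d_p. \tag{27}$$

Since $d_p\ge20^p$, all the exceptional probabilities sum to at most $Cs_0\le1/4$. Starting from $z_1=4d_0$, alternate (26) and (27). With probability at least $3/4$, we get $z_k\ge2d_p$ for every $p$ and every $k\ge k_p'$.

**The end of the slide.** Let $p=p(T)$ and $I=[R_T-r_T/4,R_T]$. By (10), an earlier horizon $T'$ has $r_{T'}\le r_T/\sqrt2$. Since $r_T\ge25$, both $R_{T'}+1$ and $5d_p+1$ lie to the left of $I$. Hence $-\partial_zf=\sigma\epsilon_T$ on $I$.

Suppose that $z_k>R_T$ for some $k\le T$. Take the first such $k$, and sum (15) from the last earlier time at which the iterate was to the left of $I$. With $M_k=\sum_{i<k}\alpha_i\langle\xi_i,u_1\rangle$, we obtain

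$$\frac{r_T}4\le1+\sigma\epsilon_TA_T+\sum_{i\le T}\alpha_i\|e_i\|+2\max_{k\le T}|M_k|.$$

Here $1\le r_T/25$ and $\sigma\epsilon_TA_T\le r_T/60$. By Cauchy–Schwarz, (7), and $B_T\le2s_0^2A_T$,

$$\sum_{i\le T}\alpha_i\|e_i\|\le C\big(\beta\sqrt{A_TB_T}+B_T\big)\le C\beta r_T/\eta\le r_T/16$$

for small $\beta$. Hence $\max_{k\le T}|M_k|\ge r_T/16$. By Doob's inequality, this has probability at most $CB_T/r_T^2\le C/(\eta^2A_*)\le1/4$. A union bound completes the proof. □
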